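# Strict Input-to-State Stable Lyapunov Functions for Periodic and Recurrent Systems without Persistency of Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malisoff and Mazenc showed that a time-periodic system is input-to-state stable (ISS) exactly when it has a non-strict ISS Lyapunov function whose decay rate $p(t)\ge0$ is persistently exciting. We find all bounded continuous rates for which their equivalences hold. The rate may change sign, provided the decay function satisfies an Osgood condition. For Lyapunov functions in implication form, it is necessary and sufficient that the integrals of $p$ over intervals be unbounded above. In dissipative form, it is necessary and sufficient that $p$ have positive upper Banach mean. In both cases we construct an explicit periodic strict Lyapunov function from time translates of the given one. For non-negative rates we also find the exact conditions for Birkhoff recurrent systems, where the dissipative form requires persistency of excitation on arbitrarily long intervals.

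## 1. Introduction

Input-to-state stability (ISS), which goes back to Sontag (1989), is the standard way to express robustness of a nonlinear system to disturbances. For time-invariant systems it is equivalent to the existence of a strict ISS Lyapunov function (Sontag & Wang, 1995); see Edwards et al. (2000) and Heni et al. (2025) for the time-varying theory. Converse theorems define this function through the trajectories, while the functions one can write down are often non-strict. Many methods have therefore been developed for making a Lyapunov function strict (Mazenc, 2003; Mazenc & Nešić, 2007; Malisoff & Mazenc, 2009; Praly, 2019).

The closest earlier result is the main theorem of Malisoff & Mazenc (2005). It concerns periodic systems and inequalities such as $\dot V\le-p(t)\mu(|x|)+\Omega(|u|)$, where neither $V$ nor $p$ need be periodic. If $p$ is bounded, non-negative and persistently exciting (PE), the theorem shows that six strict and non-strict versions of ISS are equivalent, and it gives a formula for a strict Lyapunov function. Discrete-time and hybrid constructions appear in Malisoff & Mazenc (2008).

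Rates that change sign were later admitted by Ning et al. (2012) and Zhou (2017), and Zhou et al. (2020) constructed strict Lyapunov functions for the associated scalar linear systems. Zhou's ISS criterion, which also allows unbounded data, requires $\dot y=-p(t)y$ to be uniformly exponentially stable. For bounded $p$ this is again a PE condition, since *every* window of some fixed length must supply a fixed amount of decay. Weaker excitation has been studied for linear gradient systems (Barabanov & Ortega, 2017), but the resulting stability is not uniform in the initial time.

This raises the question of how much excitation the equivalences really need. We answer it for periodic systems and bounded continuous rates of either sign, with an Osgood condition on $\mu$ that is no restriction when $p\ge0$. All six conditions are equivalent for every periodic system if and only if the mean of $p$ exceeds a fixed positive number on *some* arbitrarily long windows. Five of them remain equivalent as long as the integrals of $p$ over intervals are unbounded above. These conditions allow $p$ to vanish on arbitrarily long intervals, and they even allow $\dot y=-p(t)y$ to be exponentially unstable. For $p\ge0$ we also answer the question for recurrent systems, where a third threshold appears.

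Several ingredients are known. For systems without inputs, it is classical that asymptotic stability of a periodic system is uniform (see Massera, 1956), and this lies behind the five-condition statement. We use the double integral of Mazenc (2003) and Malisoff & Mazenc (2005), a rescaling of $V$ as in Praly & Wang (1996), and the summation over levels that is familiar from converse Lyapunov theory. One counterexample adapts an idea of Huang & Ye (2005). The contributions here are the exact thresholds and the construction from time translates.

Section 2 contains the definitions. We treat periodic systems in Section 3 and non-periodic systems in Section 4. Section 5 gives examples and a closed form of the construction, and Section 6 lists what remains open.

## 2. Preliminaries

The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meanings, and $s^+=\max\{s,0\}$. We consider systems

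$$\dot x=f(t,x,u),\qquad t\ge0,\ x\in\mathbb R^n,\ u\in\mathbb R^m.\tag{1}$$

Throughout, $f$ is locally Lipschitz and is bounded on $[0,\infty)\times K$ for each compact $K\subset\mathbb R^n\times\mathbb R^m$. The set of all such $f$, in all dimensions, is $\mathcal F$. Inputs are measurable and locally essentially bounded, $|u|_I$ is the essential supremum over $I$, and $\phi(t;x_o,t_o,u)$ is the trajectory through $x_o$ at time $t_o$.

A number $\sigma\ge0$ is a *$(K,L,\eta)$-return time* if

$$|f(t+\sigma,x,u)-f(t,x,u)|\le\eta\qquad\forall t\in[0,L],\ (x,u)\in K.\tag{2}$$

We call $f$ *recurrent* (in the sense of Birkhoff) if for each compact $K$ and all $L,\eta>0$ there is a *gap* $\ell>0$ such that every interval $[c,c+\ell]$ with $c\ge0$ contains a $(K,L,\eta)$-return time. Systems that are periodic in $t$ are recurrent. So are those that are almost periodic in $t$, uniformly on compact sets.

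As in Malisoff & Mazenc (2005), UPPD is the set of $C^1$ functions $V:[0,\infty)\times\mathbb R^n\to[0,\infty)$ admitting $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ with

$$\alpha_1(|x|)\le V(t,x)\le\alpha_2(|x|),\qquad|\nabla V(t,x)|\le\alpha_3(|x|).\tag{3}$$

The gradient is taken in $(t,x)$, and $\dot V=V_t+V_xf$.

A *rate* is a bounded continuous function $p:[0,\infty)\to\mathbb R$, and $\bar p>0$ denotes a bound for $|p|$. Consider the inequality

$$\int_t^{t+\tau}p(s)\,ds\ge\varepsilon.\tag{4}$$

We use four classes of rates.

- $p\in\mathcal P$ if, for some $\tau,\varepsilon>0$, (4) holds for all $t\ge0$. This is PE.
- $p\in\mathcal P_{\rm pw}$ if, for some $\tau,\varepsilon>0$, the set of $t\ge 0$ satisfying (4) contains arbitrarily long intervals. We call this *piecewise PE*.
- $p\in\mathcal P_{\rm B}$ if the upper Banach mean $\limsup_{h\to\infty}\sup_{t\ge0}\frac1h\int_t^{t+h}p$ is positive.
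- $p\in\mathcal P_\infty$ if $\sup_{0\le s\le t}\int_s^tp=\infty$. For $p\ge0$ this says $\int_0^\infty p=\infty$.

Then $\mathcal P\subset\mathcal P_{\rm pw}\subset\mathcal P_{\rm B}\subset\mathcal P_\infty$, and Section 5 shows that the inclusions are proper. The first three classes parallel syndetic sets, piecewise syndetic sets and sets of positive upper Banach density (Furstenberg, 1981).

Let $\mathcal M$ be the set of $\mu\in\mathcal K_\infty\cap C^1$ satisfying the Osgood condition $\int_1^\infty ds/\mu(s)=\infty$. Let $p$ be a rate.

**Definition 1.** $V\in{\rm UPPD}$ is an *ISS(p) Lyapunov function* if, for some $\chi\in\mathcal K_\infty$ and $\mu\in\mathcal M$ and all $(t,x,u)$,

$$|x|\ge\chi(|u|)\ \Rightarrow\ \dot V(t,x,u)\le-p(t)\mu(V(t,x)).\tag{5}$$

**Definition 2.** System (1) is *ISS(p)* if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, every trajectory satisfies

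$$|\phi(t_o+h;x_o,t_o,u)|\le\beta\Big(|x_o|,\Big(\int_{t_o}^{t_o+h}p\Big)^+\Big)+\gamma\big(|u|_{[t_o,t_o+h]}\big)\qquad\forall h\ge0.\tag{6}$$

**Definition 3.** $V\in{\rm UPPD}$ is a *DIS(p) Lyapunov function* if, for some $\Omega\in\mathcal K_\infty$ and $\mu\in\mathcal M$ and all $(t,x,u)$,

$$\dot V(t,x,u)\le-p(t)\mu(V(t,x))+\Omega(|u|).\tag{7}$$

For $p\equiv1$ we speak of *strict ISS Lyapunov functions*, *ISS*, and *strict DIS Lyapunov functions*.

**Remark 1.** Malisoff & Mazenc (2005) take $p\ge0$ and write $\mu(|x|)$, with any $\mu\in\mathcal K_\infty\cap C^1$, in place of $\mu(V)$. For $p\ge0$ their definitions and ours give the same functions $V$. To pass between them, minorize $\mu\circ\alpha_2^{-1}$ or $\mu\circ\alpha_1$ using Lemma 1(i) below.

We will use the following known facts about the strict notions.

**(K)** *For $f\in\mathcal F$, a function is a strict ISS Lyapunov function if and only if it is a strict DIS Lyapunov function, and the existence of one implies ISS. If $f$ is periodic and ISS, then such a function exists.*

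These are Steps 2, 3 and 5 of the main proof in Malisoff & Mazenc (2005), with $p\equiv1$; see also Khalil (2002, Theorem 4.19).

**Lemma 1.** *Let $q$ be a rate.*

*(i) If $\rho:(0,\infty)\to(0,\infty)$ has positive infimum on each compact interval and $\rho(s)\to\infty$ as $s\to\infty$, then $\mu\le\rho$ for some $\mu\in\mathcal M$.*

*(ii) For $\tau>0$, the function*

$$\xi_{q,\tau}(t)=-\frac1\tau\int_t^{t+\tau}\int_t^sq(r)\,dr\,ds\tag{8}$$

*satisfies $|\xi_{q,\tau}|\le\frac\tau2\sup|q|$ and $\xi_{q,\tau}'(t)=q(t)-\frac1\tau\int_t^{t+\tau}q$.*

*(iii) If $q\notin\mathcal P_\infty$, there is a $C^1$ function $\xi\ge0$ such that $\xi$ and $\xi'$ are bounded and $\xi'\le-q$.*

*(iv) $q\in\mathcal P_{\rm B}$ if and only if $q-\delta\in\mathcal P_\infty$ for some $\delta>0$. If $q$ lies in $\mathcal P$ or in $\mathcal P_{\rm pw}$, then so does $q-\delta$ for some $\delta>0$.*

*Proof.* (i) Let $\rho_0(s)=\min\{s,s^2,\inf_{r\ge s}\rho(r)\}$, $\rho_1(s)=\frac1s\int_0^s\rho_0$ and $\mu(s)=\frac1s\int_0^s\rho_1$, with $\mu(0)=0$. These functions are non-decreasing and unbounded, and $\mu\le\rho_1\le\rho_0$. Also $\mu'(s)=(\rho_1(s)-\mu(s))/s\in(0,s]$ for $s>0$. Since $\mu(s)\le s$, we get $\mu\in\mathcal M$.

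(ii) Both claims follow from $\xi_{q,\tau}(t)=-\frac1\tau\int_0^\tau\int_t^{t+h}q(r)\,dr\,dh$.

(iii) Let $M=\sup_{s\le t}\int_s^tq$, and solve $\zeta'=-q(t)-\bar q\min\{1,\zeta^+\}$ with $\zeta(0)=0$. Since $\zeta'\le0$ when $\zeta\ge1$, we have $\zeta\le1$. Since $\zeta'=-q$ when $\zeta\le0$, we have $\zeta\ge-M$. Take $\xi=\zeta+M$.

(iv) If the upper Banach mean exceeds $\delta$, then $q-\delta\in\mathcal P_\infty$. Conversely, intervals over which $\int(q-\delta)\to\infty$ have lengths tending to infinity, and eventually the mean of $q$ on them is at least $\delta$. For the last claim take $\delta=\varepsilon/(2\tau)$. ∎

Finally, $S$ denotes the $C^1$ function that equals $0$ on $(-\infty,0]$, $\sin^2(\pi s/2)$ on $[0,1]$, and $1$ on $[1,\infty)$. It satisfies $0\le S'\le\pi/2$.

## 3. Exact Characterizations of Non-Strict ISS for Periodic Systems

The six conditions of Malisoff & Mazenc (2005) are the following.

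- $(C_1)$ There is an ISS(p) Lyapunov function for (1).
- $(C_2)$ There is a strict ISS Lyapunov function for (1).
- $(C_3)$ There is a DIS(p) Lyapunov function for (1).
- $(C_4)$ There is a strict DIS Lyapunov function for (1).
- $(C_5)$ System (1) is ISS(p).
- $(C_6)$ System (1) is ISS.

Their theorem gives the equivalence for periodic $f$ and non-negative $p\in\mathcal P$. Our main result is:

**Theorem 1.** *Let $p$ be a rate.*

*(a) If $p\in\mathcal P_\infty$ and $f$ has period $T$, then $(C_1)$, $(C_2)$, $(C_4)$, $(C_5)$ and $(C_6)$ are equivalent.*

*(b) If $p\in\mathcal P_{\rm B}$ and $f$ has period $T$, then all six conditions are equivalent.*

*(c) If $p\notin\mathcal P_\infty$, some scalar time-invariant system satisfies $(C_1)$, $(C_3)$ and $(C_5)$ but is not ISS. If $p\notin\mathcal P_{\rm B}$, some scalar time-invariant system satisfies $(C_3)$ but is not ISS.*

*In particular, the six conditions are equivalent for all periodic $f$ if and only if $p\in\mathcal P_{\rm B}$. Moreover, formula (13) below turns any ISS(p) Lyapunov function in case (a), and any DIS(p) Lyapunov function in case (b), into a strict ISS and DIS Lyapunov function of period $T$.*

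By (K), parts (a) and (b) reduce to $(C_1)\Leftrightarrow(C_2)$, $(C_3)\Leftrightarrow(C_4)$ and $(C_5)\Leftrightarrow(C_6)$. We prove these in Steps 1–5, and part (c) in Step 6. Steps 1, 2 and 5 are written so that they also apply in Section 4.

**Step 1: $(C_2)\Rightarrow(C_1)$, $(C_4)\Rightarrow(C_3)$ and $(C_6)\Rightarrow(C_5)$, for all $f\in\mathcal F$ and all rates.** The first two implications follow from $-\mu(V)\le-p(t)\mu(V)/\bar p$ and $\mu/\bar p\in\mathcal M$. The third follows from $h\ge(\int_{t_o}^{t_o+h}p)^+/\bar p$.

**Step 2: A construction from time translates.** Let $f\in\mathcal F$, and let $V$ satisfy (3) and (5). The function $G(s)=\int_1^sdr/\mu(r)$ is an increasing bijection of $(0,\infty)$ onto $\mathbb R$, by the Osgood condition and because $\mu(s)=O(s)$ near $0$. Set $Z=G\circ V$ and $z_i=G\circ\alpha_i$ for $i=1,2$. For $x\ne0$,

$$z_1(|x|)\le Z(t,x)\le z_2(|x|),\qquad|x|\ge\chi(|u|)\ \Rightarrow\ \dot Z\le-p(t).\tag{9}$$

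Fix $C>0$. For each *level* $j\in\mathbb Z$ define

$$a_j=z_1(2^j)-C,\qquad b_j=z_2(2^{j+1})+C,\qquad\psi_j(y)=S\Big(\frac{y-a_j+1}{b_j-a_j+2}\Big),$$

$$A_j=\{x:\ z_2^{-1}(a_j-1-C)\le|x|\le z_1^{-1}(b_j+1+C)\}.$$

The annulus $A_j$ contains the shell $2^j\le|x|\le2^{j+1}$. Both of its radii tend to $0$ as $j\to-\infty$ and to $\infty$ as $j\to\infty$. The set $K_j=\{(x,u):x\in A_j,\ \chi(|u|)\le|x|\}$ is compact, and the numbers

$$D_j=\max_{x\in A_j}\big(z_2(|x|)-z_1(|x|)\big),\qquad\Lambda_j=\sup_{t\ge0,\ x\in A_j}|\nabla Z(t,x)|$$

are finite by (3).

A *scheme* for level $j$ consists of

- a locally finite $C^1$ partition of unity $\{\theta_i\}$ on $[0,\infty)$ with $\sum_i|\theta_i'|$ bounded,
- shifts $\sigma_i\in\mathbb R$ with $t+\sigma_i\ge0$ on the support of $\theta_i$, and
- a rate $q$ and constants $\tau_j,\varepsilon_j>0$,

such that, for all $t\ge0$ and $(x,u)\in K_j$,

$$q(t)\le\sum_i\theta_i(t)\Big[p(t+\sigma_i)-\Lambda_j|f(t+\sigma_i,x,u)-f(t,x,u)|\Big]-\frac{D_j}2\sum_i|\theta_i'(t)|,\tag{10}$$

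$$\int_t^{t+\tau_j}q\ge\varepsilon_j,\qquad\tau_j\sup|q|\le2C.\tag{11}$$

Terms are read as zero outside the support of $\theta_i$. All the data may depend on $j$, but $C$ may not.

Suppose that every level has a scheme. For $x\neq0$, set

$$Y_j(t,x)=\sum_i\theta_i(t)Z(t+\sigma_i,x)+\xi_{q,\tau_j}(t).\tag{12}$$

Define

$$M_j=1+\Lambda_j+\frac{D_j}2\sup_t\sum_i|\theta_i'(t)|+2\sup|q|,\qquad c_j=\frac{\varepsilon_j}{\tau_j}\min_{[a_j,b_j]}\psi_j'>0.$$

Let $\lambda_j=2^j/M_j$ for $j<0$ and $\lambda_j=1+j/c_j$ for $j\ge0$.

*Claim. The function*

$$V^\sharp(t,x)=\sum_{j\in\mathbb Z}\lambda_j\,\psi_j(Y_j(t,x)),\qquad V^\sharp(t,0)=0,\tag{13}$$

*is a strict ISS Lyapunov function, with the same $\chi$ as $V$.*

To prove the claim, note first that (9), (11) and Lemma 1(ii) give

$$z_1(|x|)-C\le Y_j(t,x)\le z_2(|x|)+C.\tag{14}$$

Since $\sum_i\theta_i'=0$, we may subtract $(z_1(|x|)+z_2(|x|))/2$ from each translate of $Z$ to get

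$$\Big|\sum_i\theta_i'(t)Z(t+\sigma_i,x)\Big|\le\frac{D_j}2\sum_i|\theta_i'(t)|\qquad\forall x\in A_j.$$

Hence $|\nabla Y_j|\le M_j$ for $x\in A_j$. For $(x,u)\in K_j$, (9) shows that the derivative of $Z(t+\sigma_i,x)$ along (1) is at most

$$-p(t+\sigma_i)+\Lambda_j|f(t+\sigma_i,x,u)-f(t,x,u)|.$$

Therefore (10), (11) and Lemma 1(ii) yield

$$\dot Y_j\le-q(t)+\xi_{q,\tau_j}'(t)\le-\varepsilon_j/\tau_j\qquad\text{on }[0,\infty)\times K_j.\tag{15}$$

By (14), $W_j=\psi_j(Y_j)$ equals $0$ inside the inner sphere of $A_j$ and $1$ outside its outer sphere. Thus $W_j$ is $C^1$ on $[0,\infty)\times\mathbb R^n$. Its gradient vanishes for $x\notin A_j$, and is bounded by $M_j$ because $\psi_j'\le1$. The part of (13) with $j<0$ therefore converges uniformly together with its gradient. The part with $j\ge0$ is a finite sum on each bounded set of states. So $V^\sharp$ is $C^1$.

Moreover, $|\nabla V^\sharp(t,x)|$ is at most the sum of $\lambda_jM_j$ over those $j$ for which $A_j$ has inner radius at most $|x|$. This sum is finite, non-decreasing in $|x|$, and tends to $0$ as $x\to0$. It therefore has a majorant in $\mathcal K_\infty$.

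The intervals $[a_j,b_j]$ cover $\mathbb R$, so $\Psi=\sum_j\lambda_j\psi_j$ is a continuous increasing bijection of $\mathbb R$ onto $(0,\infty)$. By (14),

$$\Psi(z_1(|x|)-C)\le V^\sharp(t,x)\le\Psi(z_2(|x|)+C).$$

Hence $V^\sharp\in{\rm UPPD}$.

Now let $|x|\ge\chi(|u|)$. By (15), $\dot W_k\le0$ for every $k$. If $2^j\le|x|<2^{j+1}$, then $Y_j\in[a_j,b_j]$, so $\dot V^\sharp\le-\lambda_jc_j$. At $x=0$ we have $\dot V^\sharp=0$. Since $\lambda_jc_j\to\infty$ as $j\to\infty$, Lemma 1(i) and Remark 1 prove the claim.

**Step 3: $(C_1)\Rightarrow(C_2)$ when $f$ has period $T$ and $p\in\mathcal P_\infty$.** Take $C=T\bar p$ and fix a level $j$. Since $p$ is bounded and lies in $\mathcal P_\infty$, there are $t_*\ge0$ and an integer $N\ge1$ with

$$\int_{t_*}^{t_*+NT}p\ \ge\ T\bar p+\frac\pi2D_j+1.\tag{16}$$

Set

$$\theta(s)=\frac1N\Big[S\Big(\frac{s-t_*}T\Big)-S\Big(\frac{s-t_*}T-N\Big)\Big],\qquad q(t)=\sum_{k\in\mathbb Z}\theta(t+kT)p(t+kT)-\frac{\pi D_j}{2NT}.\tag{17}$$

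The function $\theta\ge0$ is supported in $[t_*,t_*+(N+1)T]$. Let $\theta_k(t)=\theta(t+kT)$ and $\sigma_k=kT$ for $k\in\mathbb Z$. Telescoping gives $\sum_k\theta_k=1$. For each $y$, at most one integer $k$ has $S'(y+k)\ne0$, so $\sum_k|\theta_k'|\le\pi/(NT)$. The differences of $f$ in (10) vanish by periodicity, and (10) follows.

The $L^1$ distance between $N\theta$ and the indicator of $[t_*,t_*+NT]$ is $T$. Hence

$$\int_t^{t+T}q=\int_0^\infty\theta p-\frac{\pi D_j}{2N}\ge\frac1N\Big(\int_{t_*}^{t_*+NT}p-T\bar p-\frac\pi2D_j\Big)\ge\frac1N.$$

Also (16) forces $\pi D_j/2\le NT\bar p$, so $|q|\le2\bar p$. Thus (11) holds with $\tau_j=T$ and $\varepsilon_j=1/N$, and Step 2 gives $(C_2)$. Each $Y_j$ has period $T$, and so does $V^\sharp$.

**Step 4: $(C_3)\Rightarrow(C_4)$ when $f$ has period $T$ and $p\in\mathcal P_{\rm B}$.** Let $V$ satisfy (7), let $\delta>0$, and set $\chi(s)=\alpha_1^{-1}(\mu^{-1}(\Omega(s)/\delta))$. Then

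$$|x|\ge\chi(|u|)\ \Rightarrow\ \dot V\le-(p(t)-\delta)\mu(V).\tag{18}$$

So $V$ is an ISS$(p-\delta)$ Lyapunov function. By Lemma 1(iv) we can choose $\delta$ with $p-\delta\in\mathcal P_\infty$. Step 3 then gives a strict ISS Lyapunov function of period $T$, which is a strict DIS Lyapunov function by (K). This step uses rates that change sign even when $p\ge0$.

**Step 5: $(C_5)\Rightarrow(C_6)$ when $f$ is recurrent and $p\in\mathcal P_\infty$.** Assume (6). Put $\beta_0=\beta(\cdot,0)$ and $\hat\gamma(s)=\beta_0(s)+\beta_0(2\gamma(s))+\gamma(s)$. For a trajectory $\phi$ on $[t_o,t_o+h]$, write $d=|u|_{[t_o,t_o+h]}$. We show that for all $r,\eta>0$ there is an $H$ such that

$$|x_o|\le r,\ h\ge H\ \Rightarrow\ |\phi(t_o+h)|\le\beta_0(4\eta)+\hat\gamma(d).\tag{19}$$

If $d\ge r$, this follows at once from (6). Let $d<r$, so that $|\phi|\le R:=\beta_0(r)+\gamma(r)$ on $[t_o,t_o+h]$. Choose $0\le a<b$ with $\beta(R,(\int_a^bp)^+)\le\eta$. Let

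$$K=\{(x,u):|x|\le R+\beta_0(R)+\gamma(r),\ |u|\le r\},$$

and let $L_f$ be a Lipschitz constant of $f$ on $[0,b]\times K$. Let $\ell$ be a gap for the $(K,b,\eta e^{-L_fb}/b)$-return times, and set $H=\ell+b$.

Pick such a return time $\sigma\in[t_o,t_o+\ell]$. Let $y$ solve (1) on $[a,b]$ with input $u(\cdot+\sigma)$ and $y(a)=\phi(a+\sigma)$. By (6), $|y|\le\beta_0(R)+\gamma(r)$ and $|y(b)|\le\eta+\gamma(d)$. By (2) and Gronwall's inequality, $|\phi(b+\sigma)-y(b)|\le\eta$. Applying (6) from the time $b+\sigma\le t_o+h$ gives

$$|\phi(t_o+h)|\le\beta_0(2\eta+\gamma(d))+\gamma(d),$$

which implies (19).

Let $\omega(r,s)$ be the supremum of $(|\phi(t_o+h)|-\hat\gamma(d))^+$ over all trajectories with $|x_o|\le r$ and all $h\ge s^+$. It is non-decreasing in $r$, non-increasing in $s$, and at most $\beta_0(r)$. By (19) it tends to $0$ as $s\to\infty$. Therefore

$$\hat\beta(r,h)=re^{-h}+\int_1^2\int_{h-1}^h\omega(\nu r,s)\,ds\,d\nu$$

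is a $\mathcal{KL}$ majorant of $\omega$, and (1) is ISS with the pair $\hat\beta,\hat\gamma$.

**Step 6: Necessity.** Let $p\notin\mathcal P_\infty$ and consider $\dot x=0$, which is not ISS. With $\xi$ from Lemma 1(iii), the function $V=e^{\xi(t)}x^2$ satisfies $\dot V\le-pV$. This gives $(C_1)$ and $(C_3)$. Also (6) holds with $\beta(r,h)=re^{M-h}$, where $M=\sup_{s\le t}\int_s^tp$.

Now let $p\notin\mathcal P_{\rm B}$ and consider

$$\dot x=-(1-|u|)^+x,\qquad x,u\in\mathbb R.\tag{20}$$

For $u\equiv1$ every state is an equilibrium, so (20) is not ISS. We construct a DIS(p) Lyapunov function for it.

By Lemma 1(iii) and (iv), for each $k\ge1$ there are a $C^1$ function $\xi_k$ and a constant $N_k$ with

$$\xi_k'\le-p+1/k,\qquad0\le\xi_k\le N_k,\qquad|\xi_k'|\le N_k.$$

The functions $\omega_1(y)=1-S(y-1)$ and $\omega_k(y)=S(y-k+1)-S(y-k)$, $k\ge2$, form a partition of unity on $\mathbb R$. Set

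$$g(y)=2y+\int_0^y\sum_kN_k|\omega_k'(s)|\,ds,\qquad U(t,y)=g(y)+\sum_k\omega_k(y)\xi_k(t),\qquad E(y)=\sum_k\frac{\omega_k(y)}k.$$

Then $U_y\ge2$, $U_t\le-p+E$ and $E\le1$. Also $2y\le U(t,y)\le\bar U(y):=g(y)+\sum_k\omega_k(y)N_k$, and $\bar U'\ge2$.

Choose a strictly increasing $w\in C^1(\mathbb R)$ with $w(s)=e^s$ for $s\le0$ and $w(\bar U(k))=k+1$ for all integers $k\ge1$. For $y\le1$ we have $w(U)E\le2$. For $y\in[k-1,k]$ with $k\ge2$ we have $w(U)E\le(k+1)/(k-1)$. So $w(U)E\le3$ everywhere.

Let $F(s)=\int_{-\infty}^sw$ and $\mu=w\circ F^{-1}$, with $\mu(0)=0$. Then $\mu(s)=s$ on $[0,1]$ and $\int_1^sdr/\mu(r)=F^{-1}(s)\to\infty$, so $\mu\in\mathcal M$. Define $V(t,x)=F(U(t,\ln|x|))$ and $V(t,0)=0$.

This function lies between $F(2\ln|x|)$ and $F(\bar U(\ln|x|))$, and it equals $e^{\xi_1(t)}x^2$ for $|x|\le e^{-N_1/2}$. Its gradient is bounded on compact annuli, uniformly in $t$. Hence $V\in{\rm UPPD}$. With $d=\min\{1,|u|\}$, we have for $x\ne0$

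$$\dot V=w(U)\big[U_t-(1-d)U_y\big]\le w(U)\big[-p+Ed\big]\le-p(t)\mu(V)+3|u|.$$

At $x=0$ the resulting inequality is trivial. So (20) satisfies $(C_3)$, and Theorem 1 is proved. ∎

**Remark 2.** Formula (13) involves no trajectories of (1). In the periodic case, on any compact annulus, it is a constant plus finitely many terms, each built from finitely many translates of $V$. The function $V^\sharp$ inherits the period of $f$ even if $V$ and $p$ have no period. The aperiodic case is the substantial one, since if $V$ has period $T$ then all the translates in (12) coincide and only $p$ is averaged.

**Remark 3.** If $p\ge0$ is merely continuous, then (5) or (7) with $u=0$ and $|x|=1$ forces $p$ to be bounded, by (3). So Theorem 1 identifies *all* continuous non-negative functions $p$ for which the six conditions are equivalent for every periodic $f$.

For rates that change sign, the Osgood condition cannot be dropped. Take $p(t)=\frac12+\sin t\in\mathcal P$. The system $\dot x=-p(t)x^3$ has finite escape times, although $V=x^2$ satisfies $\dot V=-2p(t)V^2$.

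## 4. Exact Characterizations for Non-Periodic Systems

When periodicity is weakened to recurrence, the threshold for $(C_3)$ changes, while the other two do not.

**Theorem 2.** *Let $p\ge0$ be a rate. The equivalence heading a column of the table holds for every $f$ in the class of a given row if and only if $p$ belongs to the corresponding entry.*

| | $(C_1)\Leftrightarrow(C_2)$ | $(C_3)\Leftrightarrow(C_4)$ | $(C_5)\Leftrightarrow(C_6)$ |
|---|---|---|---|
| periodic $f\in\mathcal F$ | $\mathcal P_\infty$ | $\mathcal P_{\rm B}$ | $\mathcal P_\infty$ |
| recurrent $f\in\mathcal F$ | $\mathcal P_\infty$ | $\mathcal P_{\rm pw}$ | $\mathcal P_\infty$ |
| all $f\in\mathcal F$ | $\mathcal P$ | $\mathcal P$ | $\mathcal P$ |

*In the first two columns, the strict Lyapunov function is given by (13).*

The first row follows from Theorem 1. Its proof also gives the implications from strict to non-strict, the necessity of $\mathcal P_\infty$, and the last entry of the second row. We prove the remaining assertions in five steps. By (K), a system that is not ISS violates $(C_2)$ and $(C_4)$.

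**Step 1: The third row.** Sufficiency is essentially due to Malisoff & Mazenc (2005). In our setting, if $p\in\mathcal P$ has either sign, then $\theta_0\equiv1$, $\sigma_0=0$, $q=p$ is a scheme for every level, with $C=\tau\bar p$. This gives $(C_1)\Rightarrow(C_2)$. Together with (18), Lemma 1(iv) and (K), it gives $(C_3)\Rightarrow(C_4)$. For $p\ge0$ we have $\int_t^{t+h}p\ge\varepsilon(h/\tau-1)^+$, which gives $(C_5)\Rightarrow(C_6)$.

For necessity, consider $\dot x=-\big(\int_t^{t+1}p\big)x$. By Lemma 1(ii), $y=e^{-\xi_{p,1}(t)}x$ satisfies $\dot y=-p(t)y$, and $\xi_{p,1}$ and its derivative are bounded. So $(C_5)$ holds, and $V=y^2$ gives $(C_1)$ and $(C_3)$. If $p\notin\mathcal P$, there are arbitrarily long intervals on which $\int p<1$, so the system is not ISS.

**Step 2: $(C_1)\Rightarrow(C_2)$ when $f$ is recurrent, $p\ge0$ and $\int_0^\infty p=\infty$.** Take $C=1$ and fix a level $j$. Choose $b>1$ with $\int_1^bp\ge2D_j+2$, and $\eta>0$ with $\Lambda_j\eta(b+1)\le1$. Put

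$$\vartheta(s)=S(s)-S(s-b),\qquad g=\vartheta\,(p-\Lambda_j\eta)-D_j|\vartheta'|.$$

Both functions are continuous and are taken to be zero off $[0,b+1]$. Since $\int|\vartheta'|=2$, we have $\int g\ge1$.

Let $\ell$ be a gap for the $(K_j,b+1,\eta)$-return times, and let $H=\ell+b+1$. For $i\ge1$, pick such a return time $t_i\in[(i-1)H,(i-1)H+\ell]$. Then $\vartheta(\cdot-t_i)$ is supported in $[(i-1)H,iH]$.

Choose an integer $N\ge2+2\int|g|$, set $\tau_j=NH$, and choose $\varepsilon_j\in(0,1]$ with $\varepsilon_j\tau_j\sup|g|\le2$. Define

$$\theta_i=\varepsilon_j\vartheta(\cdot-t_i),\quad\sigma_i=-t_i\quad(i\ge1),\qquad\theta_0=1-\sum_{i\ge1}\theta_i,\quad\sigma_0=0,\qquad q=\varepsilon_j\sum_{i\ge1}g(\cdot-t_i).$$

We have $\theta_0p\ge0$ and $\sum_{i\ge0}|\theta_i'|=2\varepsilon_j\sum_{i\ge1}|\vartheta'(\cdot-t_i)|$, so (2) gives (10).

An interval of length $\tau_j$ contains at least $N-1$ of the intervals $[(i-1)H,iH]$, and partly overlaps at most two others. The integral of $q$ over it is thus at least $\varepsilon_j(N-1-2\int|g|)\ge\varepsilon_j$. So (11) holds, and (13) gives $(C_2)$.

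**Step 3: $(C_3)\Rightarrow(C_4)$ when $f$ is recurrent and $p\in\mathcal P_{\rm pw}$.** By (18), Lemma 1(iv) and (K), it suffices to prove $(C_1)\Rightarrow(C_2)$ for rates $p\in\mathcal P_{\rm pw}$ of either sign. Let $\tau,\varepsilon$ be as in the definition of $\mathcal P_{\rm pw}$. Take $C=\tau\bar p$, fix a level $j$, and choose $L,\eta>0$ with

$$\nu:=\Lambda_j\eta+\frac{\pi D_j}{2L}\le\frac\varepsilon{4\tau},\qquad\frac{\pi\bar p\tau^2}L\le\frac\varepsilon4.$$

The functions $\theta_i(t)=S(t/L-i+1)-S(t/L-i)$, $i\ge0$, form a partition of unity on $[0,\infty)$. They satisfy $\sum_i|\theta_i'|\le\pi/L$, and $\theta_i(t)=0$ for $t\ge(i+1)L$.

Let $\ell_i$ be a gap for the $(K_j,(i+1)L,\eta)$-return times. Choose an interval $[c,c+\ell_i+(i+1)L]$ all of whose points satisfy (4), and such a return time $\sigma_i\in[c,c+\ell_i]$. Then

$$q(t)=\sum_i\theta_i(t)p(t+\sigma_i)-\nu$$

satisfies (10). Since $\sum_i|\theta_i(s)-\theta_i(t)|\le\pi\tau/L$ for $s\in[t,t+\tau]$,

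$$\int_t^{t+\tau}q\ge\sum_i\theta_i(t)\int_t^{t+\tau}p(s+\sigma_i)\,ds-\frac{\pi\bar p\tau^2}L-\nu\tau\ge\frac\varepsilon2.$$

Finally, $\varepsilon\le\tau\bar p$ gives $|q|\le2\bar p$. So (11) holds with $\tau_j=\tau$ and $\varepsilon_j=\varepsilon/2$, and (13) applies.

**Step 4: A recurrent pattern that avoids a sparse set.** It remains to show that $\mathcal P_{\rm pw}$ is necessary. We use a multi-level variant of a result of Huang & Ye (2005), who placed a set of visiting times of a minimal system inside any thickly syndetic set. We prove the variant directly. Write $\mathbb N_0=\{0,1,\dots\}$.

*Claim. Let $B\subset\mathbb N_0$. Suppose that, for each $N$, every sufficiently long block of consecutive elements of $\mathbb N_0$ contains $N$ consecutive integers outside $B$. Then there is an unbounded $r:\mathbb N_0\to\mathbb N_0$ with the following properties, where $r_J=\min\{r,J\}$.*

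*(A) If $r(k)\ge1$, then none of $k,\dots,k+r(k)-1$ lies in $B$.*

*(B) For all integers $J,L\ge1$, there is a set $\Sigma\subset\mathbb N_0$ meeting every sufficiently long block such that each $\sigma\in\Sigma$ satisfies*

$$r_J(\sigma+k)=r_J(k)\quad(0\le k\le L),\qquad k+r_J(k)\le\sigma\quad(0\le k<\sigma).$$

We define lengths $N_0=1,N_1,\dots$ inductively. An *$i$-cell* is a block $\{cN_i,\dots,(c+1)N_i-1\}$ with $c\in\mathbb N_0$. It is *free* if $c\ge1$ and it misses $B$.

Let $N_{i+1}$ be a multiple of $N_i$ so large that every $(i+1)$-cell contains $4N_i$ consecutive integers outside $B$. Every $(i+1)$-cell then contains a free $i$-cell that is neither its first nor its last $i$-cell. Let $e_i$ be the least element of one such $i$-cell inside $[0,N_{i+1})$, so that $N_i\le e_i\le N_{i+1}-2N_i$. Put $s_0=0$ and $s_{i+1}=s_i+e_i$. By induction,

$$s_i+i<N_i,\qquad s_j\equiv s_i\pmod{N_i}\quad(j\ge i).\tag{21}$$

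The *rank* of $k$ is the largest $i$ such that $k$ lies in a free $i$-cell, if there is one. Thus $s_{i+1}$ has rank $i$, and $s_0$ has no rank. Set $r(s_i)=i$. For all other $k$, define recursively $r(k)=r(k\bmod N_i)$ if $k$ has rank $i$, and $r(k)=0$ if $k$ has no rank. Since $s_{i+1}\bmod N_i=s_i$, we have in all cases

$$r_J(k)=r_J(k\bmod N_i)\quad\text{if $k$ has rank }i\ge J.\tag{22}$$

We show by induction on $k$ that if $r(k)=j\ge1$, then $k\equiv s_j\pmod{N_j}$ and the $(j-1)$-cell of $k$ misses $B$. This is clear for $k=s_j$. Otherwise $k$ has some rank $i$, and $k'=k\bmod N_i<k$ has $r(k')=j$. By induction $k'\equiv s_j\pmod{N_j}$. Then $N_i>k'\ge s_j\ge N_{j-1}$, so $i\ge j$. Hence $k\equiv k'\pmod{N_j}$, and the $(j-1)$-cell of $k$ lies in a free $i$-cell. This completes the induction.

By (21), the integers $k,\dots,k+j-1$ all lie in that $(j-1)$-cell, which proves (A). In the same way, (21) with index $r_J(k)$ shows that $k$ and $k+r_J(k)$ lie in one $r_J(k)$-cell. They therefore lie in one $i$-cell for every $i\ge J$.

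To prove (B), fix $i\ge J$ with $N_i>L$. Call an $i$-cell a *copy* if $r_J(k)=r_J(k\bmod N_i)$ on it, and let $\Sigma$ be the set of least elements of copies. Both relations in (B) hold for $\sigma\in\Sigma$. It remains to show that every $(i+1)$-cell $Q$ contains a copy, which we do by induction on the position of $Q$.

If $Q$ lies in a free cell of index greater than $i$, then all its points have the same rank $i'>i$. By (22), the restriction of $r_J$ to $Q$ is a translate of its restriction to an earlier $(i+1)$-cell, so $Q$ contains a copy. Otherwise $Q$ contains a free $i$-cell whose points have rank $i$, and this cell is a copy by (22). The claim follows.

**Step 5: Necessity of $\mathcal P_{\rm pw}$.** Let $p\ge0$ and $p\notin\mathcal P_{\rm pw}$. Put

$$P(t)=\int_0^tp,\qquad B_0=\{k\in\mathbb N_0:\lfloor P(k+1)\rfloor>\lfloor P(k)\rfloor\},\qquad B=B_0\cup(B_0+1).$$

For each $\tau$, every sufficiently long interval contains an interval $[t,t+\tau]$ on which $\int p<1$. At most one $k\in B_0$ has $[k,k+1]\subset[t,t+\tau]$. So the claim of Step 4 applies to $B$. With the resulting $r$, define

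$$\Gamma=\{(k+s,s):k\in\mathbb N_0,\ 0\le s\le r(k)-1\}\subset\mathbb R^2,\qquad\Delta(t,x)=\min\{1,{\rm dist}((t,x),\Gamma)\}.$$

Consider the scalar system

$$\dot x=-\Delta(t,x)\,x+u.\tag{23}$$

Since $\Delta$ is bounded and Lipschitz, this system belongs to $\mathcal F$.

*The system is recurrent.* For $|x|\le J-2$, replacing $r$ by $r_J$ does not change $\Delta(t,x)$. Let $\sigma\in\Sigma$ be as in (B). The truncated segments with $k<\sigma$ end by time $\sigma-1$, and those with $k>\sigma+L$ start no earlier than $\sigma+L+1$. Neither kind affects $\Delta$ at times in $[\sigma,\sigma+L]$. Hence $\Delta(t+\sigma,x)=\Delta(t,x)$ for $t\in[0,L]$ and $|x|\le J-2$.

*The system is not ISS.* For $u\equiv1$, each segment of $\Gamma$ is the graph of a trajectory going from $0$ to $r(k)-1$, and $r$ is unbounded.

*The system satisfies $(C_3)$.* The function $\Delta_0(t)=\inf_x\Delta(t,x)$ is a non-negative rate. By (A), it equals $1$ on $[k,k+1]$ for each $k\in B_0$. For integers $0\le k_1\le k_2$ we therefore have

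$$\int_{k_1}^{k_2}p\le1+\lfloor P(k_2)\rfloor-\lfloor P(k_1)\rfloor\le1+(\bar p+1)\int_{k_1}^{k_2}\Delta_0.$$

With $c=1/(\bar p+1)$, it follows that $cp-\Delta_0\notin\mathcal P_\infty$. Lemma 1(iii) gives a bounded $\xi$, with bounded derivative, such that $\xi'\le\Delta_0-cp$.

The function $v(x)=\sqrt{1+x^2}-1$ satisfies $xv'(x)\ge v(x)$ and $|v'|\le1$. So $V=e^{\xi(t)}v(x)$ lies in UPPD, and along (23)

$$\dot V\le(\xi'-\Delta_0)V+e^{\xi}|u|\le-c\,p(t)V+e^{\sup\xi}|u|.$$

This gives $(C_3)$ and proves Theorem 2. ∎

## 5. Illustration

We first separate the four classes of rates.

- The rate $1/(1+t)$ lies in $\mathcal P_\infty\setminus\mathcal P_{\rm B}$.
- Let $p(t)=\sin^2(\pi t)$ when $\lfloor t\rfloor$ is a square-free positive integer, and $p(t)=0$ otherwise. Its mean is $3/\pi^2$. By the Chinese remainder theorem, runs of non-square-free integers of any given length recur periodically. So $p\in\mathcal P_{\rm B}\setminus\mathcal P_{\rm pw}$. For this rate, (7) implies ISS for every periodic system but not for every recurrent one.
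- The rate $\sin^2\sqrt t$ lies in $\mathcal P_{\rm pw}\setminus\mathcal P$. So does $p(t)=\sin\sqrt t-\frac12$, for which $\int_0^tp=-t/2+O(\sqrt t)$. Theorem 1(b) applies to this rate although $\dot y=-p(t)y$ is exponentially unstable.

For $p(t)=1/(1+t)$, the difference between $(C_1)$ and $(C_3)$ can be seen in closed form. Consider (20) and the UPPD function

$$V(t,x)=\begin{cases}x^2,&x^2\le1+t,\\[2pt]1+t+x^2\ln\dfrac{x^2}{1+t},&x^2>1+t.\end{cases}$$

It satisfies $V_t=-(px^2-1)^+$ and $xV_x\ge2x^2$. With $d=\min\{1,|u|\}$, this gives

$$\dot V\le-px^2+\min\{px^2,1\}-2(1-d)x^2\le-p(t)x^2+|u|.$$

By Remark 1, $V$ is a DIS(p) Lyapunov function. However, (20) is not ISS, so by Theorem 1(a) it has no ISS(p) Lyapunov function.

The strict Lyapunov function also has a closed form in a useful special case. Let $f$ have period $T$. Let $V$ satisfy (7) with $\mu(s)=s$, and (3) with $\alpha_2\le e^D\alpha_1$ for a constant $D$, as happens with quadratic bounds. Suppose that a single window satisfies

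$$c:=\frac1{NT}\Big(\int_{t_*}^{t_*+NT}p-T\bar p-\frac\pi2D\Big)>0.$$

Define $\theta$ and $q$ by (17), with $D$ in place of $D_j$. One function (12) now serves for all levels, and its exponential is

$$V^\sharp(t,x)=e^{\xi_{q,T}(t)}\prod_{k:\ \theta(t+kT)>0}V(t+kT,x)^{\theta(t+kT)}.$$

This function has period $T$ and lies between $e^{-T\bar p}\alpha_1(|x|)$ and $e^{T\bar p}\alpha_2(|x|)$. Its gradient is bounded by a multiple of $(\alpha_2+\alpha_3)(|x|)$, so $V^\sharp\in{\rm UPPD}$.

The derivative of $\ln V$ along (1) is at most $-p+\Omega(|u|)/\alpha_1(|x|)$. The computation leading to (15) therefore gives

$$\dot V^\sharp\le-cV^\sharp+e^{D+T\bar p}\,\Omega(|u|).$$

Only the values of $V$ for $t\in[t_*,t_*+(N+1)T]$ are used. In this case it is enough to solve the dissipation inequality on one finite window, with no periodic boundary condition.

## 6. Conclusion

For periodic systems, we found exactly which bounded continuous rates make the non-strict ISS conditions equivalent to ISS, and we constructed periodic strict Lyapunov functions for all such rates. For non-negative rates we also found the exact conditions for recurrent systems. Two questions remain open. One is to extend Theorem 2 in full to rates that change sign. The other is to find the exact condition for $(C_3)\Leftrightarrow(C_4)$ among almost periodic systems, where our results show that $\mathcal P_{\rm pw}$ is sufficient and $\mathcal P_{\rm B}$ is necessary.

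## References

Barabanov, N. & Ortega, R. (2017). On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting. *Systems & Control Letters*, 109, 24–29.

Edwards, H., Lin, Y. & Wang, Y. (2000). On input-to-state stability for time-varying nonlinear systems. *Proc. 39th IEEE Conference on Decision and Control*, Sydney.

Furstenberg, H. (1981). *Recurrence in Ergodic Theory and Combinatorial Number Theory*. Princeton University Press.

Heni, R., Mironchenko, A., Wirth, F., Damak, H. & Hammami, M. A. (2025). Lyapunov methods for input-to-state stability of time-varying evolution equations. arXiv:2510.14057.

Huang, W. & Ye, X. (2005). Dynamical systems disjoint from any minimal system. *Trans. Amer. Math. Soc.*, 357, 669–694.

Khalil, H. (2002). *Nonlinear Systems*, third edition. Prentice Hall.

Malisoff, M. & Mazenc, F. (2005). Further remarks on strict input-to-state stable Lyapunov functions for time-varying systems. *Automatica*, 41(11), 1973–1978. arXiv:math/0411150.

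Malisoff, M. & Mazenc, F. (2008). Constructions of strict Lyapunov functions for discrete time and hybrid time-varying systems. *Nonlinear Analysis: Hybrid Systems*, 2, 394–407.

Malisoff, M. & Mazenc, F. (2009). *Constructions of Strict Lyapunov Functions*. Springer, London.

Massera, J. L. (1956). Contributions to stability theory. *Annals of Mathematics*, 64, 182–206.

Mazenc, F. (2003). Strict Lyapunov functions for time-varying systems. *Automatica*, 39(2), 349–353.

Mazenc, F. & Nešić, D. (2007). Lyapunov functions for time-varying systems satisfying generalized conditions of Matrosov theorem. *Math. Control Signals Systems*, 19, 151–182.

Ning, C., He, Y., Wu, M., Liu, Q. & She, J. (2012). Input-to-state stability of nonlinear systems based on an indefinite Lyapunov function. *Systems & Control Letters*, 61, 1254–1259.

Praly, L. (2019). Observers to the aid of "strictification" of Lyapunov functions. *Systems & Control Letters*, 134.

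Praly, L. & Wang, Y. (1996). Stabilization in spite of matched unmodeled dynamics and an equivalent definition of input-to-state stability. *Math. Control Signals Systems*, 9, 1–33.

Sontag, E. (1989). Smooth stabilization implies coprime factorization. *IEEE Trans. Automatic Control*, 34(4), 435–443.

Sontag, E. & Wang, Y. (1995). On characterizations of the input-to-state stability property. *Systems & Control Letters*, 24(5), 351–359.

Zhou, B. (2017). Stability analysis of non-linear time-varying systems by Lyapunov functions with indefinite derivatives. *IET Control Theory & Applications*, 11(9), 1434–1442.

Zhou, B., Tian, Y. & Lam, J. (2020). On construction of Lyapunov functions for scalar linear time-varying systems. *Systems & Control Letters*, 135.
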